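# The Topological Entropy of Deep Random Neural Networks near the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep neural network (DNN) with $d$ neurons per layer, $\tanh$ activation and independent Gaussian weights of variance $g^2/d$ is a random dynamical system. Its topological entropy is the exponential rate at which the number of distinguishable trajectories grows with the depth. We determine this entropy at large width for every gain $g$ in an interval $(1,g_0)$. Almost surely it equals $d(\Sigma(g)+o(1))$, where $\Sigma$ is given by an explicit single-neuron formula. The upper bound holds for all $g>1$. The function $\Sigma$ is also the growth exponent of the expected number of equilibria of one layer. It vanishes like $\frac{16}{81}(g-1)^3$, whereas the sum of the positive Lyapunov exponents per neuron is $O((g-1)^4)$. Near the edge of chaos, typical trajectories therefore account for a vanishing fraction of the entropy.

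## I. Introduction

The layers of a DNN act on an input as the successive steps of a dynamical system. Li [1] proposed to measure the expressive power of this system by its topological entropy, and left open its calculation in the high-dimensional regime. Much is known about related quantities. Mean-field theory places the transition to chaos at $g=1$, both for deep networks [2] and for recurrent ones [3]. Lyapunov spectra of recurrent networks have been computed numerically [4] and, recently, by nonrigorous mean-field methods [5], [6]. Entropy bounds have been used to separate depths for networks with one input [7]. To our knowledge, the topological entropy of a wide random network has not been determined for any $g>1$.

In this paper we determine it for all gains in an interval above the transition. The answer cannot be read from the Lyapunov spectrum of a typical input. The trajectories that realize it are exponentially rare, and their preactivations are not Gaussian.

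The answer also connects two notions of complexity. Wainrib and Touboul [8] suggested that chaos in random networks is governed by the number of equilibria, which they compared with the largest Lyapunov exponent. The growth exponent of the expected number of equilibria was later derived by Stubenrauch et al. [9] and established rigorously by Touboul [10]. For networks with independent layers, we show that the dynamical quantity equal to this exponent is the topological entropy.

The main difficulty is the order of limits. The depth tends to infinity at fixed width, so every rare configuration of weights eventually occurs. For the lower bound we select inputs layer by layer, keep the image of the selected set regular at all scales, and rebuild this regularity after every bad layer. Several tools are borrowed:

- the bound of entropy by volume growth, which adapts an inequality of Przytycki [12];
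- negative moments of the two-point motion, as in Baxendale and Stroock [13];
- the combination of a second moment with concentration, as in Frieze [14];
- the Gaussian length of a curve [15], and Frostman measures and energies [16].

Section II describes the model. Section III states the results, and Section IV gives a consequence for classification. Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Structure of the Network

Let $\phi=\tanh$ act elementwise. As in the random model of [1], there are no biases:
$$x_t=T_t(x_{t-1})=\phi(W_tx_{t-1}),\qquad x_0\in X=[-1,1]^d .$$
The entries of $W_1,W_2,\dots$ are independent $N(0,g^2/d)$. We write $W$ and $T$ for a generic layer.

For $h\in\mathbb R^d$ put $\langle f(h)\rangle=d^{-1}\sum_if(h_i)$. We use the norm $\|x\|^2=\langle x^2\rangle$, so that $Wx\sim N(0,g^2\|x\|^2I)$. Balls are indexed by their squared radius: $B(m,q)=\{x:\|x-m\|^2\le q\}$. The letter $Z$ denotes a standard Gaussian scalar or vector, and logarithms are natural.

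### B. Topological Entropy

Let $r(n,\epsilon)$ be the least size of a set $S\subset X$ such that every trajectory stays within $\epsilon$ of some trajectory starting in $S$ at layers $0,\dots,n$. The topological entropy is
$$H_d=\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1n\log r(n,\epsilon).$$
It is defined for each realization of the weights.

## III. Topological Entropy and Chaos

### A. The Single-Neuron Formula

Put $\ell_s=(1+s\phi'^2)^{1/2}$ and
$$\Lambda(v,s,b)=\log E\Big[\ell_s(\sqrt vZ)\,e^{-b\phi(\sqrt vZ)^2/2v}\Big].$$
Define
$$\Sigma(g)=\sup_{v>0,\ s\ge0}\ \min_{b\ge0}\Big\{\Lambda(v,s,b)+\frac{b-s}{2g^2}\Big\}.\tag{1}$$

The following bound holds at every gain. It is proved in Appendix A.

**Theorem 1.** If $g\le1$, then $H_d=0$ almost surely for every $d$. If $g>1$, there are numbers $\eta_d\to0$ such that $H_d\le d(\Sigma(g)+\eta_d)$ almost surely. Moreover, $\Sigma(g)\le\frac12\log2$.

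### B. Exact Value

Our main result is that this bound is attained above the transition. The proof occupies Appendices B–D.

**Theorem 2.** There is $g_0>1$ with the following property. For each $g\in(1,g_0)$ there are numbers $\eta_d\to0$ such that, almost surely,
$$\Big|\frac{H_d}{d}-\Sigma(g)\Big|\le\eta_d .$$
As $g\downarrow1$, $\Sigma(g)\sim\frac{16}{81}(g-1)^3$.

*Remark 1.* The lower bound holds with $\liminf_n$ and at macroscopic resolution. For each $\eta>0$ there is $\epsilon>0$, independent of $d$, such that $\liminf_n n^{-1}\log r(n,\epsilon)\ge d(\Sigma(g)-\eta)$ almost surely for all large $d$.

### C. Relationship with Equilibria and Lyapunov Exponents

Let $N_d(\rho)$ count the solutions of $x=\phi(Wx)$ with $\|x\|^2\ge\rho$. The next two corollaries are proved in Appendix E.

**Corollary 1.** For $1<g<g_0$, almost surely,
$$\lim_{d\to\infty}\frac{H_d}{d}=\lim_{\rho\to0}\lim_{d\to\infty}\frac1d\log EN_d(\rho).$$

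For a matrix $A$, let $|\wedge A|$ be the product of its singular values exceeding $1$. Put
$$\lambda^+(x)=\limsup_{n\to\infty}\frac1n\log|\wedge D(T_n\circ\dots\circ T_1)(x)|.$$
This is the sum of the positive Lyapunov exponents at $x$ whenever they exist.

**Corollary 2.** For $1<g<g_0$ and each $x\ne0$, almost surely $\lambda^+(x)\le d(\Sigma_0(g)+o(1))$ as $d\to\infty$, where $\Sigma_0(g)\sim\frac49(g-1)^4$ as $g\downarrow1$.

*Remark 2.* It is suggested in [1] that the topological entropy be obtained as the sum of the positive exponents. The underlying formula [11] concerns metric entropy. By Corollary 2, the large-width ratio of this sum to $H_d$ tends to zero as $g\downarrow1$.

## IV. Capability of Classification

Suppose that $n$ layers map $N$ inputs to outputs more than $\epsilon$ apart, as is needed to give them distinct labels with a fixed margin. Then $N\le r(n,\epsilon/2)$. For $g>1$ and large depth, Theorem 1 gives
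$$n\ge\frac{\log N}{d(\Sigma(g)+o(1))}.$$
Thus a neuron in a wide random layer contributes at most half a bit, however large the gain. Near the transition, the required depth grows at least like $(g-1)^{-3}$.

## V. Conclusions

We have calculated the topological entropy of wide Gaussian $\tanh$ networks for $1<g<g_0$ and identified it with the complexity of equilibria. The proof gives no numerical value of $g_0$. We conjecture that the formula holds for all $g>1$, but beyond $g_0$ only the upper bound is proved. Networks that reuse one weight matrix in every layer are not covered.

## Appendix A: Proof of Theorem 1

For $h=x+\sqrt vZ$ define
$$G_{v,s,b}(x,y)=E\big[\ell_s(h)e^{-b(\phi(h)-y)^2/2v}\big],\qquad \Lambda^*(v,s,b)=\sup_{x,y\in\mathbb R}\log G_{v,s,b}(x,y).$$
Thus $\Lambda=\log G(0,0)\le\Lambda^*$.

**Lemma 1.** $\Lambda^*(v,b,b)\le\min(\frac12\log2,\,C_0v)$, where $C_0$ is an absolute constant.

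*Proof.* The number $G_{v,b,b}(x,y)$ is the arclength integral of $(2\pi v)^{-1/2}e^{-|z-z_0|^2/2v}$ along the plane curve $z=(h,\sqrt b\phi(h))$, where $z_0=(x,\sqrt by)$. This curve is monotone, and its curvature is at most $1$ because $|\phi''|\le2\phi'$. An arc of length $l$ therefore has chord at least $l\max(2^{-1/2},1-l^2/8)$. So the length inside any disc of radius $r$ is at most $2r\min(\sqrt2,1+2r^2)$. Integrate this against $(r/v)(2\pi v)^{-1/2}e^{-r^2/2v}dr$, under which $2r$ has integral $1$. ∎

Taking $b=s$ in (1) gives $\Sigma\le\frac12\log2$.

For $g>1$, let $\bar v_0>0$ solve $\bar v_0=g^2E\phi(\sqrt{\bar v_0}Z)^2$. Jensen's inequality at $v=\bar v_0$ gives
$$\Sigma(g)\ge\Sigma_0(g):=\max_{s\ge0}\Big\{E\log\ell_s(\sqrt{\bar v_0}Z)-\frac s{2g^2}\Big\}>0.\tag{2}$$
Positivity holds because $g^2E\phi'(\sqrt{\bar v_0}Z)^2>1$, by the strict Gaussian Poincaré inequality.

**Lemma 2.** Let $a_0=\max(0,1-g^{-2})$, $V(x)=\|x\|^{-a_0d}$ and $F=T_m\circ\dots\circ T_1$. For $g>1$ and $0<\|x\|\le2$,
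$$E\big[|\wedge DF(x)|\,V(Fx)\big]\le C_d\,e^{md(\Sigma+\eta_d)}V(x),$$
where $\eta_d\to0$ and $C_d$ does not depend on $m$. For $g\le1$ the same holds without the exponential factor.

*Proof.* Let $\mathrm{jac}$ be the factor by which $DT(x)$ expands volume on a given $k$-plane. It suffices to bound one layer uniformly over planes, iterate, and sum over the $2^d$ initial coordinate planes. If $g\le1$, the Cauchy–Binet formula gives $E\,\mathrm{jac}^2\le k!\binom dk(g^2/d)^k\le1$, as required.

Let $g>1$, $q=\|x\|^2$ and $h=Wx=g\sqrt qZ$. Choose an orthonormal basis of the plane with $j=k-1$ vectors orthogonal to $x$. Their images under $W$ are independent of $h$. Given $h$, the mean squared volume of their images under $DT(x)$ is
$$j!\,(g^2/d)^j\,e_j\big(\phi'(h_1)^2,\dots,\phi'(h_d)^2\big),$$
where $e_j$ is the elementary symmetric polynomial. Use $e_j\le s^{-j}\prod_i\ell_s(h_i)^2$ with $s=g^2j/d$. Stirling's formula and Cauchy–Schwarz give
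$$E[\mathrm{jac}\mid h]\le Cd\,(1+\|Z\|)\,e^{-ds/2g^2}\prod_i\ell_s(h_i).\tag{3}$$
For $k=0,1$ this holds with $s=0$.

Define
$$f(q,q')=\min_{B\ge0}\{\Lambda(g^2q,s,Bg^2q)+Bq'/2\}-s/2g^2,$$
and let $B(q,q')$ be the minimizer. Then $\partial_{q'}f=B/2$. Under the law proportional to $\ell_se^{-B\phi^2/2}N(0,g^2q)$, the mean of $\phi^2$ decreases with $B$. It increases with $q$, because $h^2$ and $\phi(h)^2$ both increase with $|h|$. Hence $B(q,q')$ is nondecreasing in $q$. With $U'(q)=B(q,q)/2$ and $U(1)=0$, integration from $q$ to $q'$ gives
$$f(q,q')\le f(q,q)+U(q')-U(q)\le\Sigma+U(q')-U(q).\tag{4}$$

The number $b=g^2qB(q,q)$ is bounded, since $\Lambda\ge-\frac12\log(1+b)$. Also $\Lambda$ is smooth up to $v=0$, where it equals $\frac12\log\frac{1+s}{1+b}$. Thus $b=g^2-1+O(q)$, uniformly in $s\le g^2$. It follows that $V_s(x)=e^{-dU(\|x\|^2)}$ is within a factor $C^d$ of $V(x)$.

By (3), (4) and Chernoff's bound, each shell $e^{-1/d}q'<\|Tx\|^2\le q'$ contributes at most $Cd^2e^{d\Sigma}V_s(x)$ to
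$$E\big[\mathrm{jac}\cdot V_s(Tx);\ d^{-1}\le\|Z\|\le d\big].$$
Only $O(d\log d)$ shells occur. The event $\|Z\|<1/d$ contributes at most $C^dd^{-(1-a_0)d}V_s(x)$, and the event $\|Z\|>d$ at most $(Cd)^de^{-d^3/4}V_s(x)$. Therefore $E[\mathrm{jac}\cdot V_s(Tx)]\le e^{d\Sigma+o(d)}V_s(x)$. ∎

*Proof of Theorem 1.* Fix $d,m,\epsilon$. Let $F_j$ be the $j$th block of $m$ layers, and let $\Pi_j$ be the product of $\max(1,\|W_t\|)$ over this block. Put
$$w_j(y)=|\wedge DF_j(y)|+\Pi_j^d\,1\{\Pi_j>\Pi_0\}.$$
The ratio $\|x\|/\|Tx\|$ has bounded moments of each order below $d$. By Hölder's inequality, if $\Pi_0$ is large then Lemma 2 holds with $w_j$ in place of $|\wedge DF|$ and with $2C_d$ in place of $C_d$.

For small $\sigma$, let $U_j(x)$ consist of the points whose trajectory through the block stays within $\epsilon/3$ of that of $x$, and within $\sigma/2$ at both ends. We claim that
$$\int_{U_j(x)}w_j\ge c_d\sigma^d .$$
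If $\Pi_j>\Pi_0$, the set contains a ball of radius $\sigma/2\Pi_j$. Otherwise the second derivatives of $F_j$ are bounded. The set then contains $\{y:\|y-x\|\le\sigma/4,\ \|DF_j(x)(y-x)\|\le\sigma/4\}$. This has volume at least $c_d\sigma^d/|\wedge DF_j(x)|$, and on it $w_j\ge\frac12|\wedge DF_j(x)|$. The claim follows.

For trajectories that are $\epsilon$-separated within $nm$ layers, the sets $\prod_{j\le n}U_j(x_{(j-1)m})$ are disjoint. They lie in the set $\Omega$ of sequences with $\|y_j\|\le2$ and $\|y_{j+1}-F_jy_j\|\le\sigma$. A maximal separated set is spanning, so
$$r(nm,\epsilon)\le(c_d\sigma^d)^{-n}\int_\Omega\prod_jw_j(y_j)\,dy .$$
Since $a_0<1$, we have $\int_{\|y-z\|\le\sigma}V(y)dy\le C_d\sigma^dV(z)$. Taking expectations from the last block backwards gives
$$Er(nm,\epsilon)\le C_d'\sigma^{-d}\big(C_d'e^{md(\Sigma+\eta_d)}\big)^n,$$
without the exponential factor when $g\le1$. Apply the Borel–Cantelli lemma and let $m\to\infty$. ∎

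## Appendix B: The Single-Neuron Problem

Write $\kappa=g-1$. For a measure $\nu$, write $\nu(f)=\int f\,d\nu$.

**Lemma 3.** For $g>1$, the value (1) is attained at a critical point $(v_*,s_*,b_*)$ with positive coordinates. As $\kappa\to0$,
$$v_*\sim b_*\sim\tfrac23\kappa,\qquad \frac{s_*-b_*}{b_*v_*}\to\frac43,\qquad\Sigma\sim\tfrac{16}{81}\kappa^3 .$$

*Proof.* The inner minimum is at most $C_0v$ by Lemma 1. Taking $b=0$, it is also at most $\frac12\log(1+sE\phi'(\sqrt vZ)^2)-s/2g^2$. By (2), the supremum is attained with $v,s>0$. The minimizer $b$ is unique, so the envelope theorem applies. Since $\partial_v\Lambda(v,s,0)<0$, we have $b_*>0$, and all three partial derivatives vanish.

Let $\nu_*\propto\ell_{s_*}e^{-b_*\phi^2/2v_*}N(0,v_*)$. Two of the critical equations read
$$\nu_*(\phi^2)=\frac{v_*}{g^2},\qquad\nu_*\Big(\frac{\phi'^2}{1+s_*\phi'^2}\Big)=\frac1{g^2}.\tag{5}$$
Since $\phi'^2\le1-\phi^2$, they give $s_*,v_*\le g^2-1$. Comparison with $b=0$ gives $b_*/g^2-\log(1+b_*)\le s_*$, so $b_*\to0$.

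We use the expansions
$$p(v):=E\phi'(\sqrt vZ)^2=1-2v+7v^2+O(v^3),$$
$$M_0(v):=v^{-1}E\phi(\sqrt vZ)^2=1-2v+\tfrac{17}3v^2+O(v^3).$$
The function $\Lambda(v,b,b)$ vanishes at $b=0$ and at $v=0$. Its $v$-derivative at $v=0$ is $E[-bY^2/(1+b)+bY^4/3]=0$, where $Y\sim N(0,1/(1+b))$. Hence, with $\eta=s-b$,
$$\Lambda=\eta P+bv^2Q,\qquad P=\tfrac12-v-\tfrac b2-\tfrac\eta4+\cdots,\qquad Q=\tfrac23+\cdots,\tag{6}$$
where $P(v,b,\eta)$ and $Q(v,b)$ are smooth. In these variables, the critical equations for $b$, $v$ and $\eta$ give $\eta\sim\frac43v^2$, $\eta\sim\frac43bv$ and $v+b/2\sim\kappa$, respectively. The critical value is $bv^2Q-\eta^2\partial_\eta P\sim\frac23bv^2$. ∎

**Lemma 4.** Let $s=b(1+\gamma v)$ with $\gamma\in[\frac54,\frac32]$. The function $b^{-1}\log G_{v,s,b}(x,y)$ extends smoothly to $b=0$. For all sufficiently small $v>0$ and $b\ge0$, its maximum over $[-\infty,\infty]\times\mathbb R$ is attained only at $(0,0)$ and is nondegenerate. In particular, $\Lambda^*=\Lambda$ for these parameters.

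*Proof.* Put $\zeta=\tanh x$, $r=\sqrt v$, $y=\zeta+rw$ and
$$D=\frac{\phi(x+rZ)-\zeta}{r}=\frac{(1-\zeta^2)\tanh(rZ)}{r(1+\zeta\tanh(rZ))}.$$
Then $|D|\le|Z|$. Also $D$ is smooth in $(\zeta,r)\in[-1,1]^2$, and each derivative is bounded by some $Ce^{C|Z|}$. So
$$\mathcal R=b^{-1}\log E\big[\ell_se^{-b(D-w)^2/2}\big]$$
is smooth for $b\ge0$. At $b=0$ it equals $\frac12[(1+\gamma v)E\phi'(h)^2-E(D-w)^2]$.

For small $b$, the bound $|D|\le|Z|$ gives $\mathcal R<-1$ when $|w|\ge10$, and $\mathcal R\ge-\frac12$ at $w=0$. For $|w|\le10$ we have $\partial_w^2\mathcal R=-1+O(b)$. Hence $\max_w\mathcal R$ is smooth. It is even in $\zeta$ and in $r$, and it vanishes at $r=0$. Write it as $r^2S$, with $S$ smooth and even in $\zeta$. Taylor expansion at $r=b=0$ gives
$$S=\tfrac12\big(\gamma\phi'(x)^2+\tfrac12\phi''(x)^2\big)=\tfrac12(1-\zeta^2)^2(\gamma+2\zeta^2).$$
The $\zeta$-derivative is $-2\zeta(1-\zeta^2)(\gamma-1+3\zeta^2)$. Thus $\zeta=0$ is the unique maximum and is nondegenerate. This persists for small $r$ and $b$. At $\zeta=0$ the maximizing $w$ is $0$, by symmetry. ∎

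We next join the Gaussian law to $\nu_*$ by a path. With $s=b(1+\gamma v)$, let $\nu\propto\ell_se^{-b\phi^2/2v}N(0,v)$. By (6),
$$M:=\frac{\nu(\phi^2)}v=1-b-2v+O((b+v)^2),\qquad\frac{\partial_v\Lambda(v,s,b)}{bv}=\frac43-\gamma+O(b+v).$$
For small $\delta>0$ and $0\le a\le a_*:=b_*/g^2$, put $b=g^2a$ and solve
$$M=g^{-2},\qquad\partial_v\Lambda/(bv)=\delta$$
for $(v,\gamma)$ near $(0,\frac43)$. The implicit function theorem gives a unique smooth solution $(\bar v_a,\gamma_a)$, with $\bar v_a=\kappa-b/2+O(\kappa^2)\ge\kappa/2$. Denote the corresponding law by $\bar\nu_a$, and put
$$\bar q_a=\bar v_a/g^2=\bar\nu_a(\phi^2),\qquad\psi_a=\log\frac{d\bar\nu_a}{dN(0,\bar v_a)},\qquad I_a=\bar\nu_a(\psi_a).$$
Then $\bar\nu_0=N(0,\bar v_0)$, and $I_a=O(a^2)$ with an absolute constant. By Lemma 3, $\bar\nu_{a_*}\to\nu_*$ as $\delta\to0$. Finally, define
$$L_\alpha(\nu)=\min_{b>0}\Big\{\nu(\log\ell_b)-\frac\alpha2\log\frac b{\alpha g^2}-\frac\alpha2\Big\}.$$

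**Lemma 5.** Let $\kappa$ and $\delta$ be small. For $0\le v_1\le2\bar v_a$ and $|u|\le1$, put $b=g^2a$, $b_1=be^u$, $s_1=b_1(1+\gamma_av_1)$ and
$$J_a(v_1,u)=\frac1b\Big\{\frac{a(1+u)}2+\Lambda(v_1,s_1,b_1)-\bar\nu_a(\log\ell_{s_1})+I_a\Big\}.$$
This function is smooth up to $a=0$, and its Hessian in $(v_1,u)$ is uniformly negative definite. At $(\bar v_a,0)$ it vanishes and has gradient $(\delta\bar v_a,0)$. Moreover, there are $c,\theta>0$ such that
$$L_\alpha(\bar\nu_a)-I_a\ge c\alpha\qquad\text{for }0<a\le a_*,\quad a\le\alpha\le(1+2\theta)a.\tag{7}$$
The inequality also holds for $a=0$ and small $\alpha$.

*Proof.* The expression in braces is smooth and vanishes at $b=0$. The value and gradient at $(\bar v_a,0)$ follow from the definitions, since the two derivatives with respect to $s_1$ cancel there.

For the Hessian, treat $(v,b,\gamma)$ as free and put $a=bM$. At $b=0$ the function is
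$$\tfrac12M_0(v)(1+u)+\tfrac12e^u\big[(1+\gamma v_1)(p(v_1)-p(v))-M_0(v_1)\big].$$
At $v=v_1=0$ its Hessian is $-e^u\operatorname{diag}(2\gamma-\frac43,\frac12)$. Continuity gives the assertion.

It follows that $J_a(0,u)\le-c\bar v_a^2$. The minimizer defining $L_a$ has $|u|<1$, so $\max_ubJ_a(0,u)=I_a-L_a(\bar\nu_a)$. This proves (7) for $\alpha=a$. The remaining cases follow because $L_\alpha(\bar\nu_a)/\alpha$ is smooth in $(\alpha,a)$ up to zero. ∎

Put $\alpha_*=s_*/g^2$. By (5), the minimum defining $L_{\alpha_*}(\nu_*)$ is attained at $s_*$. Consequently,
$$L_{\alpha_*}(\bar\nu_{a_*})-I_{a_*}\longrightarrow\Lambda(v_*,s_*,b_*)+\frac{b_*-s_*}{2g^2}=\Sigma(g)\qquad(\delta\to0).\tag{8}$$

## Appendix C: The Action of One Layer

Fix small $\kappa$ and $\delta$, and take $\theta\le\frac12$. Constants $c,C$ may depend on these, but not on $a$. We choose further parameters in this order:

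1. a small $\tau$, with $\omega=\sqrt\tau$;
2. a small exponent $a_1>0$;
3. constants $E_0$, $q_{\min}$ and $\theta'$.

Then $d\to\infty$. Terms $o(\cdot)$ may depend on all these parameters, but are uniform in the measures considered. "With high probability" (w.h.p.) means outside an event whose probability is exponentially small in $\sqrt d$.

Throughout, $\mu$ is a probability measure on $X$ independent of $W$. A *step* restricts $\mu$ to a subset, applies $T$, and normalizes.

For $0\le a\le a_*$, let $A_a$ be the deterministic set of $h\in\mathbb R^d$ satisfying
$$\langle\log\ell_s(h)\rangle\ge(1-\omega)\bar\nu_a(\log\ell_s)\ \text{ for all }s,\qquad\big|\|\phi(h)\|^2-\bar q_a\big|\le\frac\omega2,\qquad\langle\psi_a(h)\rangle\ge I_a-\omega a.$$

If $h=x'+\sqrt{v_1}Z$, Chernoff's bound gives, for all $x',z\in\mathbb R^d$,
$$P\big(\langle\log\ell_s(h)\rangle\ge t,\ \phi(h)\in B(z,q_2)\big)\le\exp\Big(d\Big[\Lambda^*(v_1,s,b)-t+\frac{bq_2}{2v_1}\Big]\Big).\tag{9}$$
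Suppose $\beta=v_1/q_2\ge2$ and $v_1\le2\bar v_a$. Take $s=b=\beta-1$, and use Lemma 1 and $\ell_{\beta-1}\ge\sqrt\beta\,\phi'$. On $A_a$ the bracket in (9) is at most $-\frac12[(1-\omega)\log\beta-1+1/\beta]+O(\kappa)$, with an absolute constant. Hence
$$P\big(h\in A_a,\ \phi(h)\in B(z,q_2)\big)\le\beta^{-d/10}.\tag{10}$$

### A. Masses of Balls

**Lemma 6.** Let $a\in[a_1,a_*]$. Suppose that $\mu$ is carried by $B(m,q)$ and that $\mu(B(z,q_1))\le Kq_1^{ad/2}$ for all balls, where $\log K=O(d)$.

(i) If $\mathcal L$ is a subspace of dimension at most $\sqrt d$ and $q_1\ge1/d$, then $\mu\{\operatorname{dist}(x,\mathcal L)^2\le q_1\}\le e^{o(d)}Kq_1^{ad/2}$.

(ii) If $S\subset\mathbb R^d$ is determined by $Wm$ and $k\le\sqrt d$, then
$$E\big[\mu\{Wx\in S\}^k\mid Wm\big]^{1/k}\le e^{o(d)}K\sup_{q_1\le q,\ x'}q_1^{ad/2}P(x'+g\sqrt{q_1}Z\in S)+d^{-ad/3}.$$

*Proof.* Take a $1/d$-net of the unit ball of $\mathcal L$. It has $e^{o(d)}$ points $z$, and the balls $B(z,(1+1/d)q_1)$ cover the set in (i).

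For (ii), expand the power as an integral over $x^1,\dots,x^k$. Given $Wm,Wx^1,\dots,Wx^{j-1}$, the vector $Wx^j$ is Gaussian with covariance $g^2q_1I$. Here $q_1\le q$ is the squared distance from $x^j$ to the span of $m,x^1,\dots,x^{j-1}$. Integrate the variables in reverse order. Each time, apply (i) to $\{q_1\le1/d\}$ and to the $O(d\log d)$ remaining shells of ratio $e^{1/d}$. ∎

Take $k=\lfloor\sqrt d\rfloor$. By Markov's inequality, (ii) then holds as a bound on $\mu\{Wx\in S\}$ itself, w.h.p. and simultaneously for $d^{O(d)}$ sets $S$, with an additional factor $e^{o(d)}$. Using $1/d$-nets of centers and radii, we can therefore bound the image masses of all balls $B(z,q_2)$ with $q_{\min}\le q_2\le1$ at once.

### B. Pairs of Trajectories

Smaller scales are controlled by energies. Put
$$\Delta(x,y)=\|x\|\operatorname{dist}(y,\mathbb Rx),\qquad\mathcal E_\alpha(\mu)=\frac1d\log\iint\Delta^{-\alpha d}\,d\mu\,d\mu .$$
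On $X$ we have $\Delta\le\min(1,\|x-y\|)$, so $\mathcal E_\alpha$ increases with $\alpha$.

**Lemma 7.** Let $a_1\le\alpha\le2a_*$, and write $\Delta=\Delta(x,y)>0$ and $\Delta'=\Delta(Tx,Ty)$.

(i) For all such $x,y\in X$, $E(\Delta/\Delta')^{\alpha d}\le d^{Cd}$.

(ii) If $0\le a\le\min(\alpha,a_*)$ and $|\|x\|^2-\bar q_a|\le\omega$, then
$$E\big[(\Delta/\Delta')^{\alpha d};\ Wx,Wy\in A_a,\ \|W\|\le3g\big]\le e^{-d[I_a+L_\alpha(\bar\nu_a)-C\omega\alpha-C\Delta^2-o(1)]}.$$

*Proof.* Given $Wx$, write $Wy=x'+\sqrt{v_1}Z$, where $v_1=g^2q_1$ and $q_1=\operatorname{dist}(y,\mathbb Rx)^2$. Let $\varrho=\operatorname{dist}(Ty,\mathbb RTx)$.

(i) The coordinates of $z=Ty$ are conditionally independent, with densities at most $Cv_1^{-1/2}e^{2|x'_j|}$. Let $i$ index the largest coordinate of $e=Tx$ in absolute value. Then $\|z-(z_i/e_i)e\|\le2\sqrt d\varrho$. Conditioning also on $z_i$ gives
$$P(\varrho\le t\sqrt{v_1})\le(C\sqrt d\,t)^{d-1}Ee^{2\sum_j|x_j'|}\le d^{Cd}t^{d-1}.$$
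Similarly, $P(\|Tx\|\le t\|x\|)\le(Ct)^d$. Since $\alpha\le1/4$, Cauchy–Schwarz proves (i).

(ii) We have $|\psi_a|\le Ca$, and $e^{\psi_a}$ has mean $1$ under $N(0,\bar v_a)$. Its mean under $N(0,g^2\|x\|^2)$ is therefore at most $1+C\omega a$. Thus $P(Wx\in A_a)\le e^{-d(I_a-C\omega a)}$. On this event, $\|x\|/\|Tx\|\le1+C\omega$.

If $\|W\|\le3g$, then $Ty$ is within $3\sqrt{v_1}$ of $\phi(x')$. If also $\varrho^2\le q_2$, then $Ty$ lies in one of $Cd(1+\sqrt{q_1/q_2})$ balls $B(z,(1+1/d)q_2)$ determined by $Wx$. Apply (9) and Lemma 1 with $s=b=\alpha v_1/q_2$, and multiply by $(q_1/q_2)^{\alpha d/2}$. The exponent per neuron, for each ball, is at most
$$\frac\alpha2\log\frac b{\alpha g^2}+\frac\alpha2-(1-\omega)\bar\nu_a(\log\ell_b)+C\Delta^2+o(1).$$
This is concave in $\log b$ and tends linearly to $-\infty$ at both ends. Its maximum occurs at $b=O(\alpha)$ and is at most $-L_\alpha(\bar\nu_a)+C\omega\alpha+C\Delta^2+o(1)$. Summing over the balls and over shells of ratio $e^{1/d}$ in $q_2$ costs a factor $e^{o(d)}$. ∎

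Now let $(a,\alpha)$ be covered by (7), with $\alpha\ge a_1$, and let $\mu$ be carried by $\{|\|x\|^2-\bar q_a|\le\omega\}$. Split the pairs according to whether $C\Delta^2\le\omega a_1$, and apply Markov's inequality with a factor $e^{\sqrt d}$. We obtain the following w.h.p. *Every step that keeps mass at least $e^{-d(I_a+\omega\alpha)}$, all of it with $Wx\in A_a$, produces a measure $\mu'$ with*
$$\mathcal E_\alpha(\mu')\le\max\{\mathcal E_\alpha(\mu)-ca_1,\ E_0\}.\tag{11}$$
Here $E_0$ depends on $\tau$ and $a_1$. Normalization contributes $2I_a+2\omega\alpha$ to the exponent, and (7) gives the decrease.

### C. Restoring Regularity

Errors of size $e^{o(d)}$ must not accumulate from layer to layer. Two operations remove them.

- *Trimming* deletes the points $x$ at which $\int\Delta(x,y)^{-\alpha d}d\mu(y)$ exceeds twice its mean. It keeps at least half of the mass.
- *Selection at exponent $a$* restricts to a ball that maximizes $\mu(B(m,q))/q^{ad/2}$.

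**Lemma 8.** Suppose $\mathcal E_\alpha(\mu)\le E_0$ and $a_1\le a\le\alpha-\theta a_1/2$, and let $\mu$ be carried by $B(y,\tilde q)$ with $\tilde q\le1$. After trimming, selection finds a ball $B(m,q)$ with $q_{\min}\le q\le\tilde q$ and mass at least $(q/\tilde q)^{ad/2}$. The normalized restriction $\mu'$ satisfies
$$\mu'(B(z,q_1))\le(q_1/q)^{ad/2}\quad\text{for all }z,q_1,\tag{12}$$
and $\|m-y\|^2\le\tilde q-q+o(1)$. The constant $q_{\min}>0$ depends only on $E_0$ and $\theta a_1$.

*Proof.* After trimming, every ball $B(z,q)$ has mass at most $4e^{E_0d}(4q)^{\alpha d/2}$. The ratio to be maximized is thus below $1$ when $q<q_{\min}$. It equals $\tilde q^{-ad/2}\ge1$ for $B(y,\tilde q)$. A maximum therefore exists by upper semicontinuity, and maximality gives both the mass bound and (12).

By Lemma 6(i), some point $x\in B(m,q)\cap B(y,\tilde q)$ has squared distance at least $q-o(1)$ from the span of $m$ and $y$. Its projection onto this span is within $o(1)$ of $m$. Hence $\tilde q\ge\|x-y\|^2\ge q+\|m-y\|^2-o(1)$. ∎

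**Definition 1.** An *$a$-cloud* is a probability measure that is carried by $B(m,q)\cap\{|\|x\|^2-\bar q_a|\le\omega\}$ and satisfies (12), where $\|m\|\le\tau$ and $|q-\bar q_a|\le\tau$.

### D. Tilted Steps

Choose $\theta'\le\theta/2$ with $\theta'(1+\log(1/q_{\min}))\le\tau^8$.

**Lemma 9.** Let $\mu$ be an $a$-cloud with $a\ge a_1$ and $\mathcal E_{(1+\theta)a}(\mu)\le E_0$. Let $a\le a'\le\min((1+\theta')a,a_*)$. W.h.p. there is a step that keeps mass at least $e^{-d(I_a+\omega a)}$, all of it with $Wx\in A_a$, and produces an $a'$-cloud.

*Proof.* **1) Laws of the neurons.** Condition on $\xi=Wm$, and call $i$ regular if $|\xi_i|\le\omega$. W.h.p. $\|\xi\|\le(g+o(1))\|m\|$ and at most $\tau^8d$ indices are irregular. Write $\sum'$ for $d^{-1}$ times the sum over regular indices.

Put $v=g^2q$ and $s=b(1+\gamma_av)$, with $b$ to be chosen. For irregular $i$ let $y_i=0$ and $\nu_i=N(\xi_i,v)$. For regular $i$ let
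$$y_i=(1-b)E\phi(\xi_i+\sqrt vZ),\qquad\nu_i\propto\ell_s\,e^{b\chi_i-b(\phi-y_i)^2/2v}N(\xi_i,v).$$
Here $\chi_i$ is a linear combination of $\phi$ and a fixed smooth bounded odd truncation $\chi$ of the identity. It is chosen so that
$$\nu_i(h)=\xi_i,\qquad\nu_i(\phi)=y_i.\tag{13}$$
After division by $b$, these equations are smooth up to $b=0$. They hold when $\xi_i=0$ and $\chi_i=0$. Their Jacobian in the two coefficients is the covariance matrix of $(h,\phi)$ with $(\chi,\phi)$. This is invertible if the truncation is far enough out, because $h$ and $\phi$ are linearly independent. The coefficients are therefore smooth and $O(|\xi_i|)$, uniformly in $a$.

The variance $\operatorname{Var}_{\nu_i}\phi$ is even in $\xi_i$, so
$$q':={\sum}'\operatorname{Var}_{\nu_i}\phi=vM(v,b,\gamma_a)+O(\tau^2).$$
By continuity we can choose $b=a(g^2+O(\tau))$ with $bq'=av$. The relative entropy $I=\sum'\mathrm{KL}(\nu_i\,|\,N(\xi_i,v))$ then equals $I_a+O(\tau a)$.

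We claim that
$$|q'-\bar q_a|\le(1-c)\tau,\qquad\|y\|\le(1-c)\tau.\tag{14}$$
For $\xi=0$, the map $q\mapsto q'$ fixes $\bar q_a$ and has derivative $1-\bar v_a(2+O(\kappa))$ there. This proves the first bound. For the second, $|y_i|\le(1-b)E\phi'(\sqrt vZ)\,|\xi_i|$. At $(v,b)=(\bar v_a,g^2a)$, Gaussian integration by parts and strict Cauchy–Schwarz give
$$g^2(E\phi')^2<g^2M_0(\bar v_a)=1+b(1+O(\kappa))\le(1-b)^{-2}.$$
Compactness of $[0,a_*]$ completes the proof of (14).

**2) Upper bound for all balls.** Let $D_\eta$ be the set of $h$ with $|\sum'(f_i(h_i)-\nu_i(f_i))|\le\eta$ for each of the choices
$$f_i=\chi_i,\qquad f_i=(\phi-y_i)^2,\qquad f_i=\log\ell_t/\log\ell_t(0)\quad(t>0).$$
These functions are uniformly bounded and uniformly Lipschitz. The last ones decrease in $|h|$ and lie between $\phi'^2$ and $1$. Each regular $\nu_i$ is within $C(|\xi_i|+\tau)$ of $\bar\nu_a$ in total variation. Hence $D_\eta\subset A_a$ when $\eta=o(1)$.

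For such $\eta$, and for $q_{\min}\le q_2\le1$, put
$$S(z,q_2)=D_\eta\cap\Big\{{\sum}'(\phi(h_i)-z_i)^2\le q_2\Big\}.$$
Given $q_1\le q$, put $v_1=g^2q_1$ and $e^u=(q_1/q)(q'/q_2)$. Let $b_1=be^u=av_1/q_2$ and $s_1=b_1(1+\gamma_av_1)$. Define $\Lambda_i(v_1,u)$ as $\Lambda^*(v_1,s_1,b_1)$ with the extra factor $e^{b\chi_i}$ inside the expectation. For $|u|\le1$, the argument for (9) gives
$$\Big(\frac{q_1}q\Big)^{ad/2}P\big(x'+\sqrt{v_1}Z\in S(z,q_2)\big)\le\Big(\frac{q_2}{q'}\Big)^{ad/2}e^{d[b\hat J(v_1,u)-I+o(1)]},\tag{15}$$
where
$$\hat J=\frac1b\Big\{\frac{a(1+u)}2+{\sum}'\big[\Lambda_i-\nu_i(\log\ell_{s_1}+b\chi_i)\big]+I\Big\}.$$

By Lemma 4, $\hat J=J_a+O(\omega)$ uniformly. On a fixed neighborhood of $(\bar v_a,0)$ this also holds in $C^2$, because the maximum in Lemma 4 is unique and nondegenerate. Both statements are uniform as $a\to0$.

At $(v_1,u)=(v,0)$, the equations (13) say that $(\xi_i,y_i)$ is a critical point of the function whose supremum is $\Lambda_i$. This point is close to the origin, so it is the maximizer. Together with $bq'=av$, this gives the exact identities
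$$\hat J(v,0)=0,\qquad\partial_u\hat J(v,0)=0.$$
By Lemma 5, $\partial_{v_1}\hat J(v,0)>0$ and $\hat J$ is uniformly concave near this point. On the rest of the region $v_1\le v$, it is at most $-c$. Therefore
$$\hat J\le-c[(v-v_1)^2+u^2]\le-c'(q_2-q')^2.$$

For $u<-1$, bound the probability in (15) by $1$ and use $I\le a/4$. For $u>1$, use (10). In both cases (15) holds with $b\hat J$ replaced by $-ca$. Lemma 6 now gives, for $k\le\sqrt d$,
$$E\big[\mu\{Wx\in S(z,q_2)\}^k\mid\xi\big]^{1/k}\le(q_2/q')^{ad/2}e^{-d[I+ca(q_2-q')^2-o(1)]}.\tag{16}$$

**3) Lower bound for the total mass.** By the Glivenko–Cantelli theorem, there is $\eta_0=o(1)$ such that $D_{\eta_0}\cap\{\|h-\xi\|\le C\}$ has probability at least $1/2$ under $\bigotimes_i\nu_i$. On this set, the logarithm of the density relative to $N(\xi,vI)$ is $d(I+o(1))$. Its probability under that Gaussian law is thus at least $e^{-d(I+o(1))}$.

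By Lemma 6(i), half of the mass of $\mu$ has $\operatorname{dist}(x,\mathbb Rm)^2\ge q-o(1)$. For such $x$, we can couple $Wx$ with $\xi+\sqrt vZ$ at distance $o(1)(1+\|Z\|)$. Hence $\Xi=\mu\{Wx\in D_{\eta_1}\}$ has conditional mean at least $e^{-d(I+o(1))}$ for some $\eta_1=o(1)$.

Since $D_{\eta_1}=S(y,q'+\eta_1)$, (16) gives $E[\Xi^2\mid\xi]\le e^{-2d(I-o(1))}$. By the Paley–Zygmund inequality, $\Xi\ge e^{-d(I+o(1))}$ with conditional probability at least $e^{-o(d)}$. By Gaussian isoperimetry, w.h.p. $W$ is within Frobenius distance $o(1)$ of a matrix with this property and the same $\xi$. Such a change moves every $Wx$ by $o(1)$. Thus, for some $\eta=o(1)$, w.h.p.
$$\mu\{Wx\in D_\eta\}\ge e^{-d(I+o(1))}.$$

**4) The new cloud.** Let $\tilde\mu$ be the normalized image of this part of $\mu$. It is carried by $B(y,\tilde q)$, where $\tilde q=q'+2\tau^8$. By (11), $\mathcal E_{(1+\theta)a}(\tilde\mu)\le E_0$. By (16) and the observation after Lemma 6, w.h.p.
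$$\tilde\mu(B(z,q_2))\le(q_2/q')^{ad/2}e^{-cad(q_2-q')^2+o(d)}$$
for all $z$ and all $q_2\in[q_{\min},1]$.

Trim, and select a ball $B(m',q_2)$ at exponent $a'$. Comparing the last bound with the lower bound in Lemma 8 gives $(q_2-q')^2\le C\tau^8$. So selection keeps mass at least $e^{-C\tau^4ad}$, and $\|m'-y\|\le C\tau^2$. By (14), the result is an $a'$-cloud. ∎

### E. Free Steps

A *free step* keeps the points $x$ for which $\|Tx\|^2$ and all the averages $\langle\log\ell_s(Wx)\rangle$ are within a factor $1\pm d^{-1/4}$ of their means. Let $R(\mu)$ be the essential supremum of $|\log(\|x\|^2/\bar q_0)|$.

**Lemma 10.** There are $c_1>0$ and $n_0$, independent of $d$, with the following properties.

(i) W.h.p. a free step keeps half of the mass, and $R(\mu')\le\max(R(\mu)-c_1,a_1)$. If $R(\mu)\le a_1$, the points kept have $Wx\in A_0$.

(ii) If $R(\mu)\le a_1$ and $\mathcal E_{(1+\theta)a_1}(\mu)\le E_0$, then w.h.p. $n_0$ free steps with trimming, followed by one selection, produce an $a_1$-cloud. Each layer keeps mass at least $e^{-\omega a_1d}$.

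*Proof.* (i) Each point is kept w.h.p., by the Bernstein and Dvoretzky–Kiefer–Wolfowitz inequalities. Markov's inequality gives the mass bound. The function $q\mapsto E\phi(g\sqrt qZ)^2$ is increasing and fixes $\bar q_0$, and its ratio to $q$ decreases strictly from $g^2$. This gives the bound on $R$. If $R\le a_1$, the retained averages are within a factor $1+O(a_1)$ of their means under $\bar\nu_0$.

(ii) Write $a=a_1$. By (i) and (11), both hypotheses persist. Put
$$\mathcal N(\mu)=\sup_{z,q}\frac1{ad}\log\big[\mu(B(z,q))(\bar q_0/q)^{ad/2}\big]\ge-\frac a2.$$
After trimming, the supremum is attained with $q\ge q_{\min}$, so $\mathcal N$ is bounded.

Apply Lemma 6 with $m=0$, and put $e^u=q_1/q_2$. For $|u|\le1$, use (9) and Lemma 4 with $b_1=g^2ae^u$ and $s_1=b_1(1+\gamma_0v_1)$. This gives the analogue of (15), with $I=0$ and $\hat J=J_0+O(a)$. For $|u|>1$, argue as after (15). By Lemma 5, w.h.p. every ball $B(z,q_2)$ with $q_{\min}\le q_2\le1$ contributes at most
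$$\mathcal N(\mu)-c(q_2-\bar q_0)^2+Ca$$
to $\mathcal N(\mu')$. Trivially, it also contributes at most $\frac12\log(\bar q_0/q_2)$. Hence $\mathcal N(\mu')\le\max(\mathcal N(\mu)-a,C\sqrt a)$.

After a bounded number of steps, $\mathcal N\le C\sqrt a$. After one more, the maximizing ball has $|q-\bar q_0|\le Ca^{1/4}$. Lemma 8 with $y=0$ gives $\|m\|^2\le Ca^{1/4}$ and mass at least $e^{-Ca^{5/4}d}$. It remains to take $a_1$ small in terms of $\tau$. ∎

## Appendix D: Proof of Theorem 2

By Theorem 1 and Lemma 3, only the lower bound remains. We construct decreasing sets $S_n\subset X$ determined by $W_1,\dots,W_n$. Let $\mu_n$ be the law of $x_n$ when $x_0$ is uniform on $S_n$. Start with $S_0=\{x\in X:\|x\|\ge\frac12\}$, for which $R$ and all the energies used below are finite.

Choose $a_1<\dots<a_p=a_*$ with $a_{j+1}\le(1+\theta')a_j$, and put $\alpha_j=(1+\theta)a_j$. Pass through the following stages in order.

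- **Stage 1.** Make free steps until $R\le a_1$.
- **Stage 2.** Make free steps until $\mathcal E_{\alpha_1}\le E_0$.
- **Stage 3.** Make the $n_0$ steps of Lemma 10(ii).
- **Stage $3+j$, for $1\le j<p$.** Apply Lemma 9 with $a=a'=a_j$ until $\mathcal E_{\alpha_{j+1}}\le E_0$. Then apply it once with $a'=a_{j+1}$.
- **Final stage.** Apply Lemma 9 with $a=a'=a_*$ indefinitely.

By (11), the bound $\mathcal E_{\alpha_j}\le E_0$ is maintained while the exponent is $a_j$. A layer *fails* if one of the high-probability events used there does not occur. In that case, keep all points and return to Stage 1.

**1) Almost all layers belong to the final stage.** Every layer keeps mass at least $e^{-Cd}$. By Lemma 7(i), the positive part of the increment of each $\mathcal E_{\alpha_j}$ is $O(\log d)$ in conditional $L^2$. The same is true of $R$. Indeed,
$$\|Tx\|\ge c\min(s_{\min}(W)\|x\|,d^{-1/2}),\qquad P(s_{\min}(W)\le t)\le d^Ct,$$
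where $s_{\min}$ is the least singular value.

Define
$$t_1=\Big\lceil\frac{(R-a_1)_+}{c_1}\Big\rceil,\qquad t_2=\Big\lceil\frac{(\mathcal E_{\alpha_1}-E_0)_+}{ca_1}\Big\rceil,\qquad t_{3+j}=1+\Big\lceil\frac{(\mathcal E_{\alpha_{j+1}}-E_0)_+}{ca_1}\Big\rceil .$$
Let $t_3$ be the number of steps of Stage 3 still to be made. In Stage $i$ put $\Phi=\sum_{l=i}^{p+2}d^{\,p+2-l}t_l$, and in the final stage put $\Phi=0$.

A successful layer in Stage $i$ lowers $t_i$ by at least one, or removes that term. It raises the later $t_l$ by $O(\log d)$ in $L^2$, and their weights are smaller by a factor of at least $d$.

A failure restores the terms of the completed stages. Just before the failure these $t_l$ were $O(1)$, because $R$ was bounded and $\mathcal E_\alpha$ increases with $\alpha$. So the increase of $\Phi$ is polynomial in $d$ in $L^2$. Its contribution to the conditional mean is smaller than any power of $1/d$.

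Thus the increments of $\Phi$ are bounded above by variables with bounded conditional second moments. Their conditional means are at most $-1/2$ outside the final stage and at most $1/d$ inside it. Since $\Phi\ge0$, the strong law for martingales shows that, almost surely, the layers outside the final stage have upper density at most $2/d$.

**2) Counting trajectories.** Let $x_0,y_0$ be independent and uniform on $S_n$. Averaging over these two inputs only, define
$$Y_n=E_{x_0,y_0}\big[\Delta(x_n,y_n)^{-\alpha_*d};\ \|x_t-y_t\|\le\epsilon\text{ for all }t\le n\big].$$
An $(n,\epsilon/2)$-spanning set partitions $X$ into cells within which trajectories stay $\epsilon$-close. Since $\Delta\le1$, Cauchy–Schwarz gives $r(n,\epsilon/2)\ge1/Y_n$.

The pairs counted by $Y_n$ have $\Delta\le\epsilon$. In the final stage, Lemmas 7(ii) and 9 and Markov's inequality therefore give, w.h.p.,
$$\log Y_{n+1}\le\log Y_n-d\big[L_{\alpha_*}(\bar\nu_{a_*})-I_{a_*}-C\omega-C\epsilon^2-o(1)\big].$$
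At every layer, Lemma 7(i) bounds the positive part of $\log(Y_{n+1}/Y_n)$ by $O(d\log d)$ in conditional $L^2$. Part 1 and the strong law now yield, almost surely,
$$\liminf_{n\to\infty}\frac{\log r(n,\epsilon/2)}{nd}\ge L_{\alpha_*}(\bar\nu_{a_*})-I_{a_*}-C\omega-C\epsilon^2-o(1).$$
By (8), the right side is arbitrarily close to $\Sigma(g)$ if we take first $\delta$ small, then $\tau$ and $\epsilon$ small, and then $d$ large. This proves Theorem 2 and Remark 1. ∎

## Appendix E: Proofs of the Corollaries

*Proof of Corollary 1.* In our notation, Theorem 1 and Proposition 11 of [10] state that
$$\lim_{d\to\infty}\frac1d\log EN_d(\rho)=\sup_{g^2\rho\le v<g^2,\ s\ge0}\ \inf_{b\in\mathbb R}\Big\{\Lambda(v,s,b)+\frac{b-s}{2g^2}\Big\}.$$
This is at most $\Sigma(g)$. By (5), $v_*<g^2$. By Lemma 3 and convexity in $b$, the point $b_*$ minimizes over all of $\mathbb R$ at $(v_*,s_*)$. Equality therefore holds for small $\rho$, and Theorem 2 applies. ∎

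*Proof of Corollary 2.* Apply the drift argument of Appendix D, with Stage 1 alone, to the point mass at $x_t$. For each fixed small $a_1$, the layers with $|\log(\|x_t\|^2/\bar q_0)|>a_1$ have upper density $O(1/d)$.

Follow any initial coordinate plane along the trajectory. The product of its volume factors, each divided by the right side of (3), is a nonnegative supermartingale and hence is almost surely bounded. Apply the strong law to the logarithms of those right sides. The volume growth rate is then at most $d(\Sigma_0(g)+Ca_1+o(1))$, with $\Sigma_0$ as in (2). Since $a_1$ is arbitrarily small, the bound on $\lambda^+$ follows.

Finally, $\bar v_0\sim\kappa$ and $p(\bar v_0)-g^{-2}=p(\bar v_0)-M_0(\bar v_0)\sim\frac43\kappa^2$. Expanding (2) to second order in $s$ gives $\Sigma_0\sim\frac14(\frac43\kappa^2)^2=\frac49\kappa^4$. ∎
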